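# Ranked Aggregation: Optimal Query Allocation for Active Clustering with Independent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Active clustering methods are compared by the quality they reach for a given number of pairwise queries. We determine the best possible trade-off when the oracle is noiseless, the budget is an expectation, and the labels are independent with arbitrary known priors. Our main tool is an inequality that bounds what any adaptive algorithm learns by its expected number of cannot-link answers. Given one representative per class, it shows that a simple *ranked policy* maximizes the expected merged weight exactly, for all priors, weights and budgets. For many nearly balanced classes, the policy also gives asymptotically optimal normalized mutual information (NMI) among algorithms that merge pure clusters along must-links. Against algorithms with any output of at most k′ clusters, it is optimal for purity up to one query per sample and an error √(k′ ln K/2N), for N samples and K classes. For a symmetric model of an impure initial clustering, we obtain the first-order query cost of every NMI level in closed form, with no restriction on the algorithm.

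## 1 Introduction

Active clustering improves a clustering by asking an oracle whether two samples belong to the same class. When the classes are numerous, a successful approach is to start from an initial clustering and adjust it locally. COBRA (Van Craenendonck et al., 2017) merges small clusters along must-link answers. A3S (Deng et al., 2024) also splits impure clusters, and scores a query by its must-link probability times its gain in NMI.

Such methods are evaluated by plotting quality against the number of queries. These plots do not show how much room is left above the best curve. An algorithm may compare two samples that are both unidentified, so that one answer informs it about both. It may also combine many cannot-link answers in a global reclustering. The resulting posterior is a weighted distribution over the colorings of an adaptively chosen graph, which makes optimality hard to analyze. The lower bounds that we know for partial recovery use particular hard distributions and lose constant factors.

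This work solves the allocation problem for independent labels with arbitrary priors. The priors represent side information, such as an initial clustering or the class posteriors of a mixture model. We first prove an inequality that, in effect, charges each query to only one of its endpoints. We then use it to reduce the adaptive problem to a fractional knapsack problem.

Our contributions are as follows. All assume independent labels, a noiseless oracle and an expected budget.

- **An information inequality.** Theorem 2.4 bounds the information gained by any adaptive algorithm. It is non-asymptotic and tight for every family of priors.
- **Optimal aggregation.** With known priors and class representatives, a ranked policy matches all merge probabilities of any algorithm simultaneously, with no extra queries (Theorem 2.5). This determines the NMI curve of must-link aggregation for many nearly balanced classes (Theorem 2.6). With fixed gains, the rule "probability times gain" loses a worst-case factor of exactly 2 in the budget (Proposition 2.8).
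- **General outputs.** We determine the purity curve for all priors up to one query per sample, when the output has o(N/ln K) clusters (Theorem 2.7). We also determine the first-order cost of NMI for a symmetric impure initial clustering (Theorem 3.1).

## 2 Methodology

### 2.1 Notation and Definition

**Definition 2.1 (Model).** There are N samples, divided into *units* u = 1, …, n. A unit is a single sample or a pure cluster. It has size N_u and a label Y_u ∈ {1, …, K}. The labels are independent, and Y_u has prior p_u. There are also K *anchors*: representatives of size zero, one for each class, whose labels are known.

An algorithm adaptively queries pairs of units or anchors. The answer is must-link if the labels agree and cannot-link otherwise. Its *transcript* T consists of its random seed, queries and answers, and determines its output. It has *budget* Q if it makes at most Q queries in expectation.

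Our lower bounds allow the algorithm to use the anchors and priors, so they also hold without them.

**Definition 2.2 (Quality).** Let C be the true clustering of the samples and Ω the output.

- The NMI is 2I(Ω;C)/(H(Ω)+H(C)), computed from the empirical distribution with natural logarithms.
- The *purity* is the fraction of samples that belong to the most frequent class of their output cluster, with ties broken arbitrarily.
- Given an order of the units, a unit is *absorbed* if a path of must-link answers joins it to an anchor or an earlier unit.

The number of absorbed units is the number of merges performed, counting merges with anchors.

**Definition 2.3 (Ranked Policy).** A ranked policy draws a depth J_u ∈ {0, …, K} for each unit, independently of the labels. It compares u with the anchors in decreasing order of p_u, and stops at a must-link or after J_u queries.

Let F_u(j) be the sum of the j largest values of p_u, with F_u(K+1) = 1. Depth j links u to its anchor with probability F_u(j), at expected cost

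$$q_u(j)=\sum_{i=0}^{j-1}\bigl(1-F_u(i)\bigr).$$

For weights ω_u ≥ 0, define

$$V_\omega(Q)=\max\Bigl\{\sum_u\omega_u\,\mathbb E F_u(J_u)\;:\;\sum_u\mathbb E\,q_u(J_u)\le Q\Bigr\}.\tag{1}$$

### 2.2 Theoretical Analysis

Fix any order of the units, and write Y_{<u} for the labels that precede u. Let Δ_u(a,b) be the total variation distance between the laws of (T, Y_{<u}) given Y_u = a and given Y_u = b. It measures how well the transcript separates two candidate labels for an observer who also knows all earlier labels.

**Theorem 2.4 (Information Inequality).** *For every algorithm and every order, the number R⁻ of cannot-link answers satisfies*

$$\mathbb E R^-\;\ge\;\sum_u\sum_{a<b}\min\{p_u(a),p_u(b)\}\,\Delta_u(a,b).\tag{2}$$

*Terms with a zero prior probability are read as zero. Every ranked policy attains equality.*

The proof is in Appendix A.1. If the observer knew all other labels, a single query could be fully informative about both endpoints. Revealing only the earlier labels removes this double counting, and still lets the observer recognize every merge.

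**Theorem 2.5 (Optimal Aggregation).** *Fix an order and an algorithm with budget Q. Some ranked policy with budget Q links each unit to its anchor with exactly the probability that the algorithm absorbs that unit. Consequently, for all weights ω_u ≥ 0, the largest expected absorbed weight over all algorithms with budget Q is V_ω(Q).*

Thus, for this objective, comparing two unidentified units never helps at any budget.

We next turn to NMI. An *aggregation algorithm* may ask any queries, but must output the connected components of its must-link answers. On pure initial clusters, COBRA and A3S are of this kind. For such an algorithm I(Ω;C) = H(C), so improving NMI means reducing H(Ω).

Let Ω₀ be the partition into units, and put

$$m=\frac NK,\qquad g_u=\frac{N_u}{N}\max\Bigl\{0,\ln\frac m{N_u}\Bigr\},\qquad h=\mathbb E H(C),\qquad D=\ln K-h.$$

Here D ≥ 0 measures class imbalance.

**Theorem 2.6 (NMI of Aggregation).** *Let G = H(Ω₀) − V_g(Q). Every aggregation algorithm with budget Q has 𝔼H(Ω) ≥ G − D − 2/e. Some ranked policy with budget Q has 𝔼H(Ω) ≤ G + 1/e. If h ≥ 1, it follows that*

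$$\left|\;\sup\frac{2\,\mathbb E I(\Omega;C)}{\mathbb E H(\Omega)+\mathbb E H(C)}-\frac{2h}{h+G}\;\right|\le\frac{1+D}{h},$$

*where the supremum is over aggregation algorithms with budget Q.*

The error vanishes when K → ∞ and D = o(ln K), whatever the priors and unit sizes.

An algorithm may also place samples without confirming them, as semi-supervised clustering does. To cover this, let every unit be a single sample. Define A(Q) as in (1), with objective N⁻¹Σ_u 𝔼F_u(J_u+1). This is the accuracy of a ranked policy that gives each unlinked sample its most likely remaining label.

**Theorem 2.7 (Purity of General Outputs).** *Suppose the units are single samples. Some ranked policy with budget Q outputs at most K clusters with expected purity at least A(Q). Every algorithm with budget Q that outputs at most k′ clusters has expected purity at most*

$$A\bigl(\min\{2Q,\;Q+N\}\bigr)+\sqrt{\frac{k'\ln K}{2N}}.$$

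*Already for K = 3, the factor 2 cannot be lowered, and the additive term N cannot be replaced by cN with c < 1/2.*

So when the square-root term is negligible, ranked policies are first-order optimal for Q ≫ N, and within a factor 2 at smaller budgets.

### 2.3 Ranked Aggregation

**Query Strategy.** Problem (1) is a fractional knapsack problem. The following schedule solves it for all budgets at once.

> **Algorithm 1 (Ranked Aggregation).**
> 1. For each unit u, compute the upper concave hull of the points (q_u(j), ω_uF_u(j)).
> 2. Sort the segments of all hulls by decreasing slope.
> 3. Process the segments in this order. For a segment of u from depth j to j′, query the anchors of ranks j+1, …, j′ while u remains unlinked.
> 4. Stop when the horizontal lengths of the segments add up to Q. If only a fraction of the last segment fits, execute it with that probability.

**Greedy Selection.** The *greedy rule* queries the unlinked unit u and the anchor that maximize ω_u times the posterior must-link probability. It stops when this score falls below a threshold λ > 0. With ω = g, it is an idealization of the A3S score in which the entropy gain of each unit is fixed in advance.

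**Proposition 2.8.** *If the greedy rule makes Q_λ queries in expectation, its expected absorbed weight is at least V_ω(Q_λ/2). Hence it matches every algorithm that has half its budget. The factor 2 is tight.*

**Initialization.** For large initial clusters, the anchors and priors can be learned.

**Proposition 2.9.** *Suppose the units are single samples in k initial clusters, and the prior depends only on the cluster. Fix k, K, these priors and the positive cluster proportions, and let N → ∞. An algorithm given only Q and the initial clustering attains expected purity A(Q) − o(1), with at most K clusters and budget Q + o(N).*

**Discussion.** If each prior has at most B nonzero entries, Algorithm 1 computes its schedule in O(nB log(nB)) time. The cost of linking every unit is Σ_u q_u(K), the sum of the expected numbers of guesses in the sense of Massey (1994).

## 3 Case Study: NMI of an Impure Initial Clustering

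We now allow both splitting and arbitrary outputs, in a model where the answer is explicit.

The K classes are divided into groups of L confusable classes. There is one initial cluster of m samples for each class, so N = Km, and the group of each cluster is known. Independently, each sample takes the class of its cluster with probability t. Otherwise it takes a uniformly random class from the same group. The case t = 0, L = K has no side information.

**Theorem 3.1.** *Fix t ∈ [0,1) and ν ∈ (0,1). Let K → ∞ with ln m/ln K → μ ∈ (0,∞) and ln L/ln K → γ ∈ (0,1]. The least expected number of queries needed to reach NMI at least ν with probability 1 − o(1) is*

$$\frac{NL}{2}\Bigl(\max\{0,\;1-t-r(\nu)\}+o(1)\Bigr),\qquad r(\nu)=\frac{2(1-\nu)}{\min\{\nu\mu,\;(2-\nu)\gamma\}}.$$

*The lower bound allows anchors and arbitrary outputs. The upper bound uses the model parameters but no anchors.*

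The quantity r(ν) is the fraction of samples that may stay unresolved. The two terms of the minimum correspond to two ways of treating them. When νμ < (2−ν)γ, it is better to isolate them as singletons, as A3S does with outliers. When the inequality is reversed, it is better to pool them into one cluster per group.

## 4 Related Work

**Query Strategies.** Besides COBRA and A3S, probability-based query orders are common in entity resolution (Wang et al., 2013; Vesdapunt et al., 2014), where Firmani et al. (2016) study progress during the run. Patron et al. (2026) select queries by posterior information gain. The slope ordering in Algorithm 1 is a simple case of an index rule (Gittins, 1979). What is new here is its optimality against algorithms that may compare arbitrary pairs.

**Query Complexity.** The closest earlier work is that of Lutz et al. (2021). They study complete recovery, analyze class-by-class comparison for identically distributed labels, and conjecture that it is optimal. We study partial recovery at every budget, with different priors for different units. Liu and Mukherjee (2022) determine the deterministic worst case of complete recovery. Mazumdar and Saha (2017) treat side information given by a random similarity matrix, and Teo et al. (2026) treat noisy answers. For correlation clustering, Bressan et al. (2019) and García-Soriano et al. (2020) obtain trade-offs between queries and error, without sharp constants.

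**Proof Techniques.** Considering two colors at a time is the classical Kempe-chain idea from graph coloring. Tracking the components of a two-color query graph is standard for the majority problem (Alonso et al., 1997; Gawrychowski et al., 2016). The bound 2Q in Theorem 2.7 uses the familiar device of charging a query to both endpoints. To our knowledge, inequality (2) and the potential that proves it are new.

## 5 Conclusion

For independent labels, one inequality identifies the optimal aggregation policy at every expected budget, and yields the purity and NMI bounds above. Two gaps remain within this model. For general outputs and Q = O(N), we determine the budget for purity only within a factor 2. The sharp cost of NMI with general outputs is established only in the model of Section 3. Noisy oracles and dependent labels are not covered.

## Appendix A: Proofs

### A.1 Proof of Theorem 2.4

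Treat the anchors as units with point-mass priors, placed first in the order. The seed is independent of the labels and is part of T, so both sides of (2) are averages over the seed. We may therefore assume that the algorithm is deterministic. We may also assume that it never repeats a query, so its run is finite.

**Two classes.** Call the classes a and b, and let e_u = min{p_u(a), p_u(b)}. For x, y ≥ 0 define

$$\psi_u(x,y)=e_u\min\Bigl\{\frac{x}{p_u(a)},\frac{y}{p_u(b)}\Bigr\},$$

with ψ_u = 0 if e_u = 0. This function is nondecreasing, homogeneous of degree one, and at most min{x,y}.

For an observation W, write ψ_u[W] for its value at the posterior of Y_u given W. When e_u > 0, homogeneity gives

$$\mathbb E\,\psi_u[W]=e_u\sum_w\min\{\mathbb P(w\mid Y_u=a),\,\mathbb P(w\mid Y_u=b)\}.$$

In particular,

$$\mathbb E\,\psi_u[T,Y_{<u}]=e_u\bigl(1-\Delta_u(a,b)\bigr).\tag{3}$$

Let T_i be the transcript after i queries. Consider the graph of all queried pairs, whatever their answers. Given T_i, one label determines all labels in its component. Different components are conditionally independent, since the transcript imposes only constraints inside components.

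Call the earliest unit of each component its *leader*, and define

$$\Phi_i=\sum_{u\text{ a leader}}\psi_u[T_i],\qquad\text{so that}\qquad\Phi_0=\sum_u e_u.$$

We claim that the conditional expected decrease of Φ at each query is at most the conditional probability of a cannot-link answer.

A query inside a component has a determined answer and leaves Φ unchanged. Suppose instead that it joins components with leaders u < u′. Each component has at most two possible labelings. Let ε and ε′, both in [0,1/2], be the posterior probabilities of the less likely ones. The probability of cannot-link is ε+ε′−2εε′ or its complement. Since ε+ε′−2εε′ ≤ 1/2, in either case

$$\mathbb P(\text{cannot-link}\mid T_i)\ge\varepsilon'+(1-2\varepsilon')\varepsilon.\tag{4}$$

Only two terms of Φ change.

- The term of u′ disappears. It was at most ε′.
- Given either value of Y_u, each of the two answers has probability at least ε′. By monotonicity and homogeneity, the expected new term of u is at least 2ε′ψ_u[T_i]. Its expected decrease is therefore at most (1−2ε′)ψ_u[T_i] ≤ (1−2ε′)ε.

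Together with (4), this proves the claim. Summing over the run gives

$$\mathbb ER^-\ge\sum_ue_u-\mathbb E\,\Phi_{\rm end}.$$

If u is not a leader at the end, then (T, Y_{<u}) determines Y_u, so ψ_u[T,Y_{<u}] = 0. If u is a leader, all earlier units lie in other components, so ψ_u[T,Y_{<u}] = ψ_u[T]. Thus Φ_end = Σ_u ψ_u[T,Y_{<u}], and (3) gives (2).

**Any number of classes.** Fix a < b, and let R_{ab} count the queries whose endpoints have labels a and b. Put Z_v = ∗ if Y_v ∈ {a,b}, and Z_v = Y_v otherwise.

Given Z, the starred units have independent labels in {a,b}. Every query involving an unstarred unit has a determined answer. The two-class result therefore gives

$$\mathbb E[R_{ab}\mid Z]\ge\sum_{u:Z_u=*}\frac{\min\{p_u(a),p_u(b)\}}{p_u(a)+p_u(b)}\;\Delta_u(a,b\mid Z_{-u}),$$

where the last factor is the distance computed conditionally on all Z_v with v ≠ u.

The event Z_u = ∗ has probability p_u(a)+p_u(b), and Z_{−u} is independent of Y_u. By convexity of total variation, the average of the conditional distance is at least Δ_u(a,b). Hence

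$$\mathbb ER_{ab}\ge\sum_u\min\{p_u(a),p_u(b)\}\,\Delta_u(a,b).$$

Summing over a < b proves (2).

**Equality.** For a ranked policy, number the labels of u by rank. If a < b, then Δ_u(a,b) = ℙ(J_u ≥ a). The contribution of u to (2) is Σ_a ℙ(J_u ≥ a)(1−F_u(a)), which is its expected number of cannot-link answers. ∎

### A.2 Proof of Theorem 2.5

Fix a unit and drop its index. Discard the labels of probability zero, and number the others so that p₁ ≥ p₂ ≥ ⋯. For a vector x with entries in [0,1], put

$$\Gamma(x)=\sum_ap_ax_a+\sum_{a<b}\min\{p_a,p_b\}\max\{x_a,x_b\}.$$

**Lemma A.1.** *There is a random depth J with 𝔼F(J) = Σ_a p_a x_a and 𝔼q(J) ≤ Γ(x).*

*Proof.* Write Γ(S) for the value at the indicator of a set S. The prefix S = {1, …, j} has p(S) = F(j) and Γ(S) = q(j).

Taking S = {a : x_a > U}, with U uniform on [0,1], shows that (Σp_a x_a, Γ(x)) is in the convex hull of the points (p(S), Γ(S)). It suffices to show that prefixes generate the lower boundary of this hull. This holds if, for every real λ, some prefix maximizes λp(S) − Γ(S).

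Choose a maximizer S of largest cardinality. Suppose a < b, a ∉ S and b ∈ S. Removing b does not improve the objective, so

$$\lambda p_b\ge p_b+\sum_{c\notin S}\min\{p_b,p_c\}.$$

Since p_a ≥ p_b, it follows that

$$\Gamma(S\cup\{a\})-\Gamma(S)=\sum_{c\notin S}\min\{p_a,p_c\}\le\frac{p_a}{p_b}\sum_{c\notin S}\min\{p_b,p_c\}\le\lambda p_a.$$

So S ∪ {a} is also a maximizer, a contradiction. ∎

Now let x_{u,a} be the probability that u is absorbed, given Y_u = a. Consider the event that a must-link path joins u to an anchor or earlier unit with label a. This event is determined by (T, Y_{<u}). Its probability is x_{u,a} given Y_u = a, and zero given any other label. Therefore

$$\Delta_u(a,b)\ge\max\{x_{u,a},x_{u,b}\}.$$

The number of must-link answers is at least the number of absorbed units, whose mean is Σ_uΣ_a p_u(a)x_{u,a}. Adding this bound to (2) gives Q ≥ Σ_u Γ_u(x_u).

Applying Lemma A.1 to each unit gives the required ranked policy. The formula for the optimum follows from (1). ∎

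### A.3 Proof of Theorem 2.6

Let S_u be the size of the output cluster containing u. Then

$$H(\Omega_0)-H(\Omega)=\sum_u\frac{N_u}{N}\ln\frac{S_u}{N_u}.\tag{5}$$

**Lower bound.** Order the units by independent exponential variables with rates N_u, drawn independently of the labels and the run. Given the labels and the run, u is first in its cluster with probability N_u/S_u. It is thus absorbed with conditional probability π_u ≥ 1 − N_u/S_u.

Let M_a be the size of class a, and write ln⁺ = max{0, ln}. Using z ln(1/z) ≤ 1/e and S_u ≤ M_{Y_u}, we get

$$\ln\frac{S_u}{N_u}\le\pi_u\ln\frac{S_u}{N_u}+\frac1e\le\pi_u\ln^+\frac m{N_u}+\ln^+\frac{M_{Y_u}}m+\frac1e.$$

Insert this in (5) and take expectations. Theorem 2.5 holds for each order, so the first terms contribute at most V_g(Q).

For the second terms, note that

$$\sum_a\frac{M_a}N\ln\frac{M_a}m=\ln K-H(C),$$

and each negative summand is at least −1/(eK). They therefore contribute at most D + 1/e. This gives 𝔼H(Ω) ≥ G − D − 2/e.

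**Upper bound.** Use a ranked policy attaining V_g(Q), with depth zero whenever g_u = 0. Suppose the linked units have total size N′, with size s_a in class a. By convexity,

$$\sum_as_a\ln s_a\ge N'\ln\frac{N'}K\ge N'\ln m-\frac Ne.$$

So (5) is at least the total weight g of the linked units, minus 1/e. Hence 𝔼H(Ω) ≤ G + 1/e.

**NMI.** Let x be the infimum of 𝔼H(Ω). Then |x−G| ≤ 1+D. Since Ω refines C, we also have x ≥ h, and so G ≥ h − 1/e ≥ 0. Therefore

$$\Bigl|\frac{2h}{h+x}-\frac{2h}{h+G}\Bigr|=\frac{2h\,|x-G|}{(h+x)(h+G)}\le\frac{1+D}h.\qquad∎$$

### A.4 Proof of Theorem 2.7

Grouping samples by predicted label gives purity at least the prediction accuracy. This proves the first assertion.

**From purity to prediction.** We use the exponentially weighted forecaster (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). On any sequence of known length s over K symbols, it predicts each symbol from the preceding ones. Its expected number of correct predictions is at least the count of the most frequent symbol, minus √((s/2) ln K).

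Run one forecaster inside each output cluster, in the order of the units, and include its randomness in the seed. Each prediction Ŷ_u is then a function of (T, Y_{<u}). By Cauchy–Schwarz,

$$\mathbb E[\text{purity}]\le\frac1N\sum_u\mathbb P(\hat Y_u=Y_u)+\sqrt{\frac{k'\ln K}{2N}}.$$

It remains to bound the average accuracy.

**The budget Q + N.** Fix u. Put P(a|b) = ℙ(Ŷ_u = a | Y_u = b) and x_a = P(a|a). Then

$$\Delta_u(a,b)\ge\max\{x_a,x_b\}-P(a|b)-P(b|a).$$

The subtracted terms satisfy

$$\sum_{a\ne b}\min\{p_a,p_b\}\,P(a|b)\le1-\sum_bp_bx_b.$$

So u contributes at least Γ_u(x) − 1 to (2), and Σ_u Γ_u(x_u) ≤ Q+N. By Lemma A.1, some ranked policy with budget Q+N has 𝔼F_u(J_u) = ℙ(Ŷ_u = Y_u) for every u. The average accuracy is thus at most A(Q+N).

**The budget 2Q.** Fix u, the seed and all other labels. Follow the run in which every query involving u is answered cannot-link, stopping if all K labels have been excluded. Let J_u be the number of distinct labels tested against u in this run.

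All untested values of Y_u give the same transcript, and hence the same prediction. The conditional accuracy is therefore at most F_u(J_u+1).

The i-th distinct label is tested unless Y_u is one of the first i−1. So the conditional expected number of queries involving u is at least q_u(J_u). Each query involves at most two units, which gives Σ_u 𝔼q_u(J_u) ≤ 2Q. The average accuracy is thus at most A(2Q).

**Tightness.** Give half the samples the prior (1−η, η, 0) and the others (1−η, 0, η), where 0 < η < 1/4. Then A(Q) = 1 − η + ηQ/N for Q ≤ N.

Pair the samples across the two types and query each pair. A must-link shows that both have label 1. A cannot-link has probability at most 2η, and two further queries then identify both labels. This gives purity 1 with three clusters and budget (1/2+2η)N. In contrast, A(Q) = 1 − o(1) requires Q ≥ N − o(N). Let N → ∞ and then η → 0. ∎

### A.5 Proof of Proposition 2.8

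Fix a unit, rank its labels of positive probability, and put τ_i = 1 − F(i−1). The greedy rule is the ranked policy whose depth d is the largest integer such that ωp_i ≥ λτ_i for all i ≤ d.

For j ≤ d, summing these inequalities gives

$$\omega\bigl(F(j)-F(d)\bigr)\le\lambda\bigl(q(j)-q(d)\bigr).$$

For j > d, use p_i ≤ p_{d+1} and τ_i p_i ≥ (τ_i² − τ_{i+1}²)/2 to get

$$q(j)-q(d)=\sum_{i=d+1}^j\tau_i\ge\frac{\tau_{d+1}^2-\tau_{j+1}^2}{2p_{d+1}}\ge\frac{\tau_{d+1}}{2p_{d+1}}\bigl(F(j)-F(d)\bigr).$$

Since ωp_{d+1} < λτ_{d+1}, this gives ω(F(j)−F(d)) ≤ 2λ(q(j)−q(d)).

In both cases, ω(F(j)−F(d)) ≤ λ(2q(j)−q(d)). Average over the depths of any ranked policy with budget Q_λ/2 and sum over units. The right side is nonpositive, which proves the bound. Theorem 2.5 extends it to all algorithms.

For tightness, take one unit of weight 1 that is uniform on L classes. Add L−1 units with point-mass priors and weight 1/(L−1). With λ = 1/(L−1), the greedy rule gains weight 1 in L−1 queries. Resolving the first unit gains the same weight in (L+1)/2 expected queries. The ratio tends to 2. ∎

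### A.6 Proof of Proposition 2.9

Discard classes that have probability zero in every cluster. Take ⌊√N⌋ samples from each initial cluster. Partition them by comparing each with one representative of every class found so far, at cost O(√N).

With probability 1 − o(1), every class appears, and each empirical prior is within η = N^{−1/5} of the true prior in ℓ₁. The representatives then serve as anchors. On the remaining samples, run the ranked policy that maximizes accuracy under the empirical priors with budget Q + KηN. Here the algorithm takes K to be the number of classes found.

For fixed query orders, depths and final guesses, changing a prior by η changes the cost by at most Kη and the accuracy by at most η. Hence the optimal policy for the true priors is feasible for the empirical ones. Reordering it by the empirical priors can only improve its empirical cost and accuracy.

The chosen policy therefore has true accuracy at least A(Q) − 2η − o(1), and true cost at most Q + 2KηN. The failure event contributes o(N) expected queries, since the cost is always O(KN). ∎

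### A.7 Proof of Theorem 3.1

Each class has expected size m. By Chernoff's bound, all class sizes lie in [m/2, 2m] with probability 1 − o(1). On this event H(C) = ln K − O(1).

**Lower bound.** Put θ = 1 − ν/2 and fix M ≥ 2. For a sample u, let s_u be the size of its output cluster, and let o_u be the number of samples with label Y_u in that cluster. Define

$$\ell_u=\theta\ln\frac{s_u}m-\ln\frac{o_u}m.$$

The condition NMI ≥ ν says that H(Ω,C) ≤ θ(H(Ω)+H(C)). Also,

$$H(\Omega,C)-\theta H(\Omega)=(1-\theta)\ln K+\frac1N\sum_u\ell_u.$$

Since H(C) ≤ ln K, success implies

$$\frac1N\sum_u\ell_u\le(1-\nu)\ln K.\tag{6}$$

Call u *diluted* if o_u < M(1+Ms_u/L). When all class sizes are at most 2m, we have three bounds.

- Every sample has o_u ≤ s_u^θ(2m)^{1−θ}, so ℓ_u ≥ −ln 2.
- A diluted sample with s_u ≤ L has o_u ≤ 2M², so ℓ_u ≥ (1−θ) ln m − ln(2M²).
- A diluted sample with s_u > L has o_u ≤ min{2M²s_u/L, 2m} ≤ 2M²(s_u/L)^θ m^{1−θ}, so ℓ_u ≥ θ ln L − ln(2M²).

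By (6), with probability 1 − o(1) the diluted fraction is at most

$$\frac{(1-\nu)\ln K+\ln(2M^2)}{\min\{(1-\theta)\ln m,\;\theta\ln L\}}=r(\nu)+o(1).$$

Let Λ_u be the set of labels that occur at least Ms_u/L times among the earlier samples of the output cluster of u. This set is determined by (T, Y_{<u}), and |Λ_u| ≤ L/M.

Among the samples with a given label in a cluster of size s, at most 1+Ms/L have Y_u ∉ Λ_u. If these samples are not diluted, this is at most a fraction 1/M of them. Hence

$$\mathbb E\,\bigl|\{u:Y_u\notin\Lambda_u\}\bigr|\le\bigl(r(\nu)+1/M+o(1)\bigr)N.\tag{7}$$

Let O be the set of samples whose labels were drawn from the uniform component, so 𝔼|O| = (1−t)N. Condition on O. The labels remain independent, so Theorem 2.4 applies. A sample u ∈ O contributes to (2) at least

$$\frac1{2L}\sum_{a,b}\Bigl[\mathbb P(a\in\Lambda_u\mid Y_u=a)-\mathbb P(a\in\Lambda_u\mid Y_u=b)\Bigr]\ge\frac L2\Bigl(\mathbb P(Y_u\in\Lambda_u)-\frac1M\Bigr),$$

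where a and b range over its group. Sum over u ∈ O, average over O, and use (7). The expected number of queries is at least

$$\frac{NL}2\Bigl(1-t-r(\nu)-\frac2M-o(1)\Bigr).$$

Since M is arbitrary, the lower bound follows.

**Upper bound.** Take ⌈ln²K⌉ samples from each initial cluster and partition them within each group. This costs O(KL ln²K) = o(NL) queries.

If t > 0, Hoeffding's inequality and a union bound show that, with probability 1 − o(1), the most frequent sampled class of every cluster is its own class. If t = 0, every class appears with probability 1 − o(1), and we match classes to clusters arbitrarily within each group. In both cases each cluster obtains a representative. Failure at this stage contributes o(NL) expected queries, since the total cost is always O(NL).

Compare each remaining sample with the representative of its cluster. This costs at most N = o(NL) queries. A sample that receives a cannot-link is uniform on the other L−1 classes of its group, and can be resolved in L/2 expected queries.

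Fix ρ ≥ 0 with ρ ≤ 1−t and ρ < r(ν). Resolve each such sample independently with probability 1 − ρ/(1−t). The expected total cost is (1−t−ρ+o(1))NL/2. With probability 1 − o(1), the unresolved fraction is ρ+o(1). Group the resolved samples by class, and treat the others in one of two ways.

*Singletons.* Here I(Ω;C) = H(C) and H(Ω) ≤ (1+ρμ+o(1)) ln K. So

$$\mathrm{NMI}\ge\frac{2}{2+\rho\mu}-o(1),$$

which eventually exceeds ν if ρ < 2(1−ν)/(νμ).

*One pool per group.* Here H(C|Ω) ≤ (ργ+o(1)) ln K and H(Ω) ≤ (1−ργ+o(1)) ln K. So

$$\mathrm{NMI}\ge\frac{2(1-\rho\gamma)}{2-\rho\gamma}-o(1),$$

which eventually exceeds ν if ρ < 2(1−ν)/((2−ν)γ).

Since ρ < r(ν), at least one of these conditions holds. Letting ρ tend sufficiently slowly to min{1−t, r(ν)} completes the proof. ∎
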